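\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Problem}[theorem]{Problem}
\newtheorem{Statement}{Statement}
\newtheorem{Rem}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\reg}{\operatorname{reg}}

\title{Approximation Thresholds for Inspecting a Fixed Number of Parallel Lines with Drones of Polynomially Bounded Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tubes of a solar plant lie in parallel rows, and the drones that inspect them must return to a base before their batteries run out. Given segments on $m$ parallel lines and $k$ drones of range $L$, we seek tours that cover the segments with minimum makespan. A drone may enter and leave a segment at any point. We determine the approximation threshold of this problem for every fixed $m\ge2$ and every number of drones, assuming that $\mathrm P\ne\mathrm{NP}$ and that $L$ is at most polynomially many times the smallest distance between the lines. On two lines with fixed $k$, the problem is strongly NP-hard, even for one drone, and it has a polynomial-time approximation scheme. On three or more lines, the threshold is $3/2$ for one drone and $2$ for several. If $k$ is part of the input, the threshold is $2$ already on two lines. Running times are polynomial in the input and in the number of tours needed. The range is respected exactly on a real RAM, and up to an exponentially small error on a Turing machine. The lower bounds allow the same error.
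\end{abstract}

\section{Introduction}

Drones are widely used to inspect long, thin structures such as pipelines, power lines and the receiver tubes of concentrated solar power plants. One battery is seldom enough for the whole job, so the inspection is divided into tours of bounded length from a base station. A drone can join or leave a tube anywhere, which makes the planning of these tours a continuous arc routing problem \cite{C18,C21}.

Bereg et al.\ \cite{Bereg} showed that, for one drone and segments on one line, both the number of tours and their total length can be minimized in polynomial time. D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura \cite{DHKV} studied the makespan of several drones on one line, for which they gave a hardness result and a greedy approximation. They also asked whether the continuous problem can be solved effectively on \emph{parallel} lines, the layout of an actual plant, and proposed its approximation as future work. Treating the lines one at a time gives a guarantee that deteriorates linearly with their number.

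In this paper we answer the question for any fixed number of lines, when the range is polynomially bounded in terms of their spacing. A second line makes the problem strongly NP-hard for a single drone, but there is an approximation scheme for every fixed number of drones. With a third line, ratios below $3/2$ for one drone and below $2$ for several become NP-hard. Further lines do not raise these thresholds: we achieve $3/2+\varepsilon$ and $2+\varepsilon$ for any fixed number of lines. Theorem~\ref{thm:main} gives the precise statement and Section~\ref{sec:prob} the model of computation.

The main difficulty is that the range is a hard constraint. A dynamic program can optimize the length of one tour exactly, but it has to round the others, and a rounded tour may be too long. Splitting every such tour doubles their number. We show that, if two tours interleave many times in a region, then \emph{one} additional tour can shorten \emph{both} by enough to absorb the rounding. The tours that remain unpaired interleave only a bounded number of times, and they can all be optimized exactly. This pairing gives the ratio $3/2$. On two lines, interleaved tours can be untangled without an additional tour.

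Section~\ref{sec:rw} reviews earlier work, and Section~\ref{sec:prob} states the problem and the result. The lower bounds are in Section~\ref{sec:hard} and the algorithms in Section~\ref{sec:alg}. Section~\ref{sec:conc} lists open questions.

\section{Related Work}\label{sec:rw}

Campbell et al.\ \cite{C18,C21} introduced drone arc routing. They replace each line by finitely many waypoints and apply integer programming and heuristics. Later work on min-max objectives \cite{CPS} is also computational. Agarwal and Akella \cite{AA} give approximation guarantees for line coverage by one robot with no range limit.

When the segments are points, our problem is a geometric case of distance-constrained vehicle routing \cite{LSD}. In general metrics with integer distances, the number of tours can be approximated within $O(\log L)$ \cite{NR} and within $O(\log L/\log\log L)$ \cite{FS}. On trees, a ratio of about $1.691$ is achievable in time polynomial in the input and in $L$ \cite{DMZ}. Rote \cite{Rote} solved the traveling salesman problem for points on a fixed number of parallel lines. To our knowledge, no hardness for one drone, and no ratio independent of the number of lines, has been published for the range-limited problem on a fixed number $m\ge2$ of lines.

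Several of our tools are borrowed. The regret of a path comes from \cite{Blum,FS}. The decomposition of Section~\ref{sec:split} is in the spirit of \cite{HM,DMZ}. Sweeping parallel lines goes back to \cite{Rote}, and the reflection principle is standard for touring problems \cite{DELM}. Rounding all objectives but one is a known device in multiobjective optimization \cite{Herzel}. The affine rescaling of a balanced partition instance and the greedy distribution of tours are used in \cite{DHKV}.

\section{Problem Statement}\label{sec:prob}

Let $\alpha$ be the union of $n$ disjoint closed segments, possibly points, that lie on at least two and at most $m$ horizontal lines. We call these lines \emph{rows}. The base $B$ is the origin and lies on no row. All data are rational. The unit of length is the smallest distance between two rows, so the range $L$ is measured in row spacings.

A \emph{tour} $t$ is a closed polygonal walk through $B$. It is \emph{feasible} if its length $\ell(t)$ is at most $L$. A \emph{cover} is a finite family of feasible tours whose union contains $\alpha$. We assume that a cover exists and write $N^*$ for the least size of one.

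\begin{Problem}[$k$-Min-Makespan \cite{DHKV}]\label{prob}
Find a cover and a partition of it into sets $T_1,\dots,T_k$ that minimize $\max_j\sum_{t\in T_j}\ell(t)$.
\end{Problem}

We denote the optimum by $\OPT_k$. The case $k=1$ is the Minsum problem of \cite{Bereg}. Some point of $\alpha$ is at distance at least $1/2$ from $B$, so $L\ge1$ and $\OPT_k\ge1$.

By the triangle inequality, we may assume that a tour has $B$ as a vertex only at its start and end, and that its other vertices lie on rows. Its edges are then horizontal or \emph{slanted}, where slanted includes vertical. The slanted edges are the two \emph{legs} at $B$ and the \emph{rungs}, which join different rows. A \emph{run} is a maximal subwalk without slanted edges on a row, possibly a single vertex. The \emph{trace} of a tour is the union of its runs. After adding vertices where edges cross rows, the traces of a cover contain $\alpha$.

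A feasible tour has at most $L$ rungs and $L+1$ runs, and three edges per run suffice. Two tours of length at most $L/2$ flown by the same drone can be merged. These observations bound the numbers of vertices and tours, so the minima in this paper exist by compactness.

It is not known how to compare a long sum of square roots with $L$ in polynomial time, so we must specify the model. An \emph{$r$-approximation algorithm} is a Turing machine that receives an instance and an integer $\omega$. It returns tours of length at most $L+2^{-\omega}$ that contain $\alpha$, together with an assignment of makespan at most $r\cdot\OPT_k$. Its running time is polynomial in the input length, $k$, $\omega$, $L$ and $N^*$. The dependence on $N^*$ is needed to write the output, whereas the dependence on $L$ is a restriction. The \emph{threshold} is the infimum of the $r$ for which such an algorithm exists.

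\begin{theorem}\label{thm:main}
Assume $\mathrm P\neq\mathrm{NP}$. In the model above, in which the running time may be polynomial in $L$ and $N^*$, the threshold of Problem~\ref{prob} is as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=1$ & fixed $k\ge2$ & $k$ part of the input\\ \hline
$m=2$ & $1$ & $1$ & $2$\\ \hline
fixed $m\ge3$ & $3/2$ & $2$ & $2$\\ \hline
\end{tabular}
\end{center}
In the cases with threshold $1$, the problem is strongly NP-hard and has no fully polynomial approximation scheme. On a real RAM that finds roots of polynomials of bounded degree, the algorithms return tours of length at most $L$, with no error.
\end{theorem}

The theorem follows from Theorems~\ref{thm:hard} and~\ref{thm:alg}.

\section{NP-Hardness}\label{sec:hard}

\subsection{Two partition problems}

In \emph{numerical three-dimensional matching} we are given integers $a_i,b_i,c_i\in(0,Z)$, for $1\le i\le N$, with total $NZ$. We must divide them into triples of sum $Z$, each with one number of every kind. This problem is strongly NP-complete \cite{GJ}.

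We may assume that a given constant $k$ divides $N$. Indeed, multiply all the data by $10$ and add copies of the triple $(1,3,Z-4)$, whose members can only be matched with one another, by their residues modulo $10$. Next add $Z$ to each $a_i$, add $3Z$ to each $b_i$, and replace $Z$ by $5Z$. After this change, if some $c_i$ and two of the numbers $a_j,b_j$ have sum $Z$, then those two numbers are of different kinds.

In \emph{balanced partition} we are given positive integers $s_1,\dots,s_{2u}$ with total $2Z$, and we ask whether $u$ of them have sum $Z$. This problem is NP-complete \cite{GJ}. Put
\[
\beta=\frac1{100u},\qquad \lambda=\frac{\beta}{4Z},\qquad \theta_i=\beta+\lambda s_i,\qquad \Theta=\frac12\sum_{i=1}^{2u}\theta_i=\beta\Bigl(u+\frac14\Bigr).
\]
Since $\lambda\sum s_i=\beta/2$, a balanced partition exists if and only if some of the $\theta_i$ have sum $\Theta$. All the $\theta_i$ and $\Theta$ are multiples of $\lambda$.

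\subsection{The constructions}

In both constructions the row nearest to $B$ is $y=H$. Given $\eta>0$, we take the integer $H$ large enough that $2H\ge(1-\eta)L$, besides the conditions below.

\paragraph{Two rows.} Start from a matching instance. Let $X=7NZ$, $h=8X^2$ and $H\ge h$. For convenience we do not rescale the row spacing to $1$.
\begin{itemize}
\item On $y=H$, place $2N$ segments of lengths $a_i$ and $b_i$, with left ends at $3Z,6Z,\dots,6NZ$.
\item On $y=H+h$, place $N$ segments of lengths $c_i$, with left ends at $3Z,6Z,\dots,3NZ$.
\item Set $L=2(H+h)+Z+1/2$.
\end{itemize}

\paragraph{Three rows.} Start from a balanced partition instance. Let $\theta_0=\beta/4$, and put $d_i=1/\theta_i-\theta_i/4$ for $0\le i\le 2u$. Then $1\le d_i\le400u$ and
\begin{equation}\label{eq:gap}
2\sqrt{d_i^2+1}-2d_i=\theta_i .
\end{equation}
Let $G=\lceil\sum_i(2d_i+1)\rceil$, $U=2G+5$, $D=100U$ and $H\ge100D^2$.
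\begin{itemize}
\item Take the interval $[-D,D]$ on the lower row $y=H$, and $[-2D,2D]$ on the upper row $y=H+2$.
\item Remove from both the same open \emph{gaps}, of widths $2d_0,\dots,2d_{2u}$. The first gap starts at $x=D/2$, and consecutive gaps are one unit apart.
\item For $i\ge1$, place a point, called \emph{item} $i$, at the center of gap $i$ on the row $y=H+1$.
\item Let $\ell_0=|(2D,H+2)|+3D+|(D,H)|$. Choose a rational $L$ with $0\le L-(\ell_0+\theta_0+\Theta)\le\lambda/4$.
\end{itemize}

In both cases $L$ is polynomially bounded in $1/\eta$ and the size of the source instance, with the matching instance written in unary. Every segment fits in one tour, so $N^*\le n$.

\subsection{The lower bounds}

We use two statements, which are proved in the next subsection.

\begin{Statement}\label{st:two}
In the two-row construction, a matching gives a cover by $N$ tours. Conversely, if $N$ tours of length less than $L+1/2$ contain $\alpha$, then a matching exists.
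\end{Statement}

\begin{Statement}\label{st:three}
In the three-row construction, a balanced partition gives a cover by two tours. Conversely, if two tours of length at most $L+\lambda/4$ contain $\alpha$, then a balanced partition exists.
\end{Statement}

\begin{theorem}\label{thm:hard}
The following hold for every $\varepsilon>0$, even for instances with polynomially bounded $L$ and $N^*$, and even when the tolerance $2^{-\omega}$ is allowed.
\begin{itemize}
\item[a)] On two rows, for every fixed $k\ge1$, Problem~\ref{prob} is strongly NP-hard. It has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
\item[b)] On two rows, with $k$ part of the input, the ratio $2-\varepsilon$ is NP-hard.
\item[c)] On three rows, the ratio $3/2-\varepsilon$ is NP-hard for $k=1$, and the ratio $2-\varepsilon$ is NP-hard for every fixed $k\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
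A polynomial value of $\omega$ puts the tolerance within the margins of both statements. Every tour that meets $\alpha$ has length at least $2H\ge(1-\eta)L$. Suppose that positive instances can be covered by $N$ tours, that negative instances need more, and that $k$ divides $N$. The makespan is at most $NL/k$ in the first case and at least $(N/k+1)(1-\eta)L$ in the second. The ratio of these values is $(1+k/N)(1-\eta)$.

For a), use Statement~\ref{st:two} with $\eta=1/(4N)$. The ratio is at least $1+1/(2N)$, and all the data are polynomially bounded multiples of $1/2$. For b), take $k=N$ and $\eta$ small.

For c) with $k\le2$, use Statement~\ref{st:three}, so that $N=2$. For $k>2$, add the points $(10jD,H)$ for $1\le j\le k-2$, and take $H\ge100k^2D^2$. Each new point can be visited by a feasible tour. A tour through it and another point of $\alpha$ has length at least $2H+8D>L+1$. Hence the argument applies with $N=k$.
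\end{proof}

\begin{Rem}
Degenerate segments are not essential. The items may be extended to segments of length $\lambda/(32u)$ if $L$ is increased by $\lambda/8$.
\end{Rem}

\subsection{Proofs of Statement 1 and Statement 2}

\begin{proof}[Proof of Statement~\ref{st:two}]
For a triple $(a,b,c)$ of the matching, fly the segments of lengths $a$, $c$ and $b$ in this order. Each of the four slanted edges exceeds its vertical extent by at most $X^2/(2h)=1/16$, so the tour is feasible.

Conversely, consider a tour of length less than $2(H+h)+Z+1$ that reaches the far row. Make every crossing of a row a vertex. Since $2h>Z+1$, the tour has one run on the far row and two on the near row. Their total length is less than $Z+1$. Segments on a row are at least $2Z$ apart, so each run meets at most one segment.

If $N$ tours contain $\alpha$, it follows that each meets one far segment and two near segments, and that no segment is met by two tours. Thus each tour contains its three segments entirely, and their integer lengths have sum at most $Z$. The total is $NZ$, so all these sums equal $Z$. They form a matching.
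\end{proof}

\begin{proof}[Proof of Statement~\ref{st:three}]
Given a balanced partition, let one tour fly from $(-2D,H+2)$ to $(D,H)$ and the other from $(-D,H)$ to $(2D,H+2)$. They exchange rows in gap $0$, and each visits the items of one part. By \eqref{eq:gap}, both have length $\ell_0+\theta_0+\Theta$.

For the converse, restrict each tour to the path between its first and last visits to the lower row. Each path has length at most $L+\lambda/4-2H\le3D+2.1$. The segments have total length at least $6D-2G$. So, after setting aside one traversal of them, the remaining \emph{idle} part of the paths has length less than $U$. Choose
\[
x_1\in(-D-U,-D),\quad x_2\in(-D,-D+U),\quad x_3\in(D-U,D),\quad x_4\in(D,D+U)
\]
whose vertical lines avoid the idle part and all vertices. The lines at $x_1$ and $x_4$ are crossed once, on the upper row. Those at $x_2$ and $x_3$ are crossed twice, once on the upper row and once on the lower. By parity, each of the strips $x<x_1$, $x_1<x<x_2$, $x_3<x<x_4$ and $x>x_4$ contains exactly one of the four ends of the paths.

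Between $x_2$ and $x_3$ the paths therefore form two arcs. Either both arcs go from $x_2$ to $x_3$, or each returns to the line where it starts. In the second case, the left arc and everything to the left of $x_2$ form one path. This arc cannot reach $x=D/2$, because its path would then have length at least $4D-2U$. Hence the right arc crosses every gap twice.

In both cases, then, almost every vertical line is crossed at least twice if $|x|<D$, and at least once if $D<|x|<2D$. These crossings account for $6D$ of a total length of at most $6D+4.2$. Call the remaining length in a strip its \emph{waste}. In a strip without gaps, the waste is the idle length. Each of the two outer strips has waste at least $2$, since a path descends there from the upper row to its end on the lower row. So the waste between $x_1$ and $x_4$ is at most $0.2$. This excludes the second case, in which the left arc goes from the upper to the lower row in a strip without gaps. It also excludes rungs between $x_1$ and $x_2$, and between $x_3$ and $x_4$.

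The two arcs thus go from $x_2$ to $x_3$. They belong to different paths, since their total length is at least $4D-4U$. The path that crosses $x_2$ on the lower row contains $(-D,H)$, and the other contains $(-2D,H+2)$. The same holds on the right, and no path is long enough to contain both ends of the upper row. Hence one path joins $(-2D,H+2)$ to $(D,H)$ and the other joins $(-D,H)$ to $(2D,H+2)$.

Orient the arcs from left to right. If $p$ precedes $q$ on an arc, then $|p-q|-(x_q-x_p)\le0.2$. Consequently, points whose abscissae differ by at least $1$ are visited from left to right. Also, no arc contains an upper and a lower point whose abscissae differ by at most $1$. So, in each stretch of $[x_2,x_3]$ without gaps, one arc contains the whole upper part and the other the whole lower part. In some gap they exchange rows.

By \eqref{eq:gap} and the triangle inequality, each tour has length at least $\ell_0+\sum\theta_i$, where the sum is over the gaps in which it changes row or visits the item. An exchange in a gap $i\ge1$ would give a total length of at least
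\[
2\ell_0+2\Theta+\beta>2\ell_0+2\Theta+2\theta_0+\lambda\ge2(L+\lambda/4).
\]
Thus the exchange is in gap $0$, and the items of each tour have sum at most $\Theta+\lambda/2$. These sums are multiples of $\lambda$, so both equal $\Theta$.
\end{proof}

\section{Approximation algorithms}\label{sec:alg}

Let the rows be $y=y_1,\dots,y=y_m$, in increasing order. Put $\rho=1$ if $m=2$, and $\rho=3/2$ otherwise. We work on the real RAM. Remark~\ref{rem:bits} gives the changes needed for a Turing machine.

\subsection{Reduction to a bounded number of tours}\label{sec:split}

Let $\Delta(p,q)=|p|+|p-q|+|q|$. Every tour through $p$ and $q$ has at least this length. For points on one row, $\Delta(p,q)$ increases strictly when the interval $[p,q]$ is enlarged.

Cover each row greedily from left to right. Let $a_1$ be its leftmost point of $\alpha$. Let $b_j\ge a_j$ satisfy $\Delta(a_j,b_j)=L$, and let $a_{j+1}$ be the infimum of the points of $\alpha$ on the row to the right of $b_j$. The sets $\alpha\cap[a_j,b_j]$ are the \emph{pieces}. Each fits in one feasible tour. Let $\nu$ be their total number.

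\begin{lemma}\label{lem:split}
We have $\nu\le mN^*$. For every positive integer $M$, one can discard at most $4m\nu/M$ pieces and divide the others into groups of at most $M$ pieces, so that no feasible tour meets two groups.
\end{lemma}

\begin{proof}
Fix a row and a minimum cover. For each $j$, some tour contains $a_j$ and, if $j>1$, a point to the right of $b_{j-1}$. Its rightmost point on the row is at most $b_j$. These tours are distinct, so the row has at most $N^*$ pieces, and the $b_j$ increase strictly.

Define the direction of $p=(x,y)$ to be $\kappa(p)=x/|y|$. Sort the pieces by the direction of their left ends, and take the direction of every $M$th one as a \emph{cut}. For each cut and each row, let $z$ be the point of the row in that direction. Discard the at most two pieces with $z\in[a_j,b_j]$, and also the next piece on each side. Every point $q$ of a remaining piece on this row satisfies $\Delta(z,q)>L$. The remaining pieces between consecutive cuts form a group, as do those beyond each extreme cut.

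Suppose that a feasible tour contains remaining points $p$ and $q$ on opposite sides of a cut, with $|y_q|\le|y_p|$. If necessary, reflect $p$ in the $x$-axis to put it on the same side as $q$. This preserves $\kappa(p)$ and does not increase $\Delta(p,q)$. The segment $Bp$ now meets the row of $q$, so the triangle $Bpq$ contains the point $z$ of that row. Hence $\Delta(z,q)\le\Delta(p,q)\le L$, a contradiction.
\end{proof}

\subsection{The upper bounds}

The following statement is the core of the algorithms. It is proved in Sections~\ref{sec:normal}--\ref{sec:dp}, and it allows rows to be empty.

\begin{Statement}\label{st:core}
Fix $m$ and $N$. Given $\alpha$, $L\ge1$ and $0<\gamma\le1/L$, one can compute in time polynomial in $n$, $L$ and $1/\gamma$ a list of covers with the following property. For every cover $t_1,\dots,t_s$ with $s\le N$, the list contains a cover $t'_1,\dots,t'_{s+e}$ such that:
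\begin{itemize}
\item $\ell(t'_i)\le\ell(t_i)+\gamma$ for $i\le s$;
\item $2e$ is at most the number of tours $t_i$ longer than $L-\gamma$, and $e=0$ if $m=2$.
\end{itemize}
\end{Statement}

In particular, the new cover has at most $\rho s$ tours and total length at most $\rho(\sum_i\ell(t_i)+N\gamma)$. From now on $\varepsilon\le1/4$ and $1/\varepsilon$ is an integer.

\begin{proposition}\label{prop:one}
For fixed $m$ and $\varepsilon$, one can compute, in time polynomial in $n$, $L$ and $N^*$, a cover with at most $(\rho+\varepsilon)N^*$ tours and a cover of total length at most $(\rho+5\varepsilon)\OPT_1$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:split} with $M=4m^2/\varepsilon$. At most $\varepsilon N^*$ pieces are discarded, and each gets its own tour. A group can be covered by $M$ tours. After merging short tours, its cover of least total length has at most $N=2M+1$ tours. Apply Statement~\ref{st:core} to each group with $\gamma=\varepsilon/(NL\nu)$, and take the best cover in the list.

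For either objective, the optima of the groups sum to at most the global optimum, because no tour meets two groups. This proves the first claim. For the second, the groups cost at most $\rho(\OPT_1+\varepsilon)$ in total. If a piece is discarded, then $N^*>1$, so $\OPT_1>L$. Merging short tours then gives $N^*\le2\OPT_1/L+1\le3\OPT_1/L$. Thus the discarded pieces cost at most $3\varepsilon\OPT_1$.
\end{proof}

\begin{theorem}\label{thm:alg}
For fixed $m$ and $\varepsilon$, the following ratios can be achieved in time polynomial in $n$, $k$, $L$ and $N^*$:
\begin{itemize}
\item[a)] $3/2+\varepsilon$ for $k=1$;
\item[b)] $1+\varepsilon$ for $m=2$ and fixed $k$;
\item[c)] $2+\varepsilon$ for arbitrary $k$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to obtain errors $O(\varepsilon)$. Part a) is Proposition~\ref{prop:one}. For the other parts we compute the solutions described below and return the best feasible one.

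Suppose first that $k$ is bounded by a constant. If $\OPT_k>L/\varepsilon$, take the second cover of Proposition~\ref{prop:one} and give each tour in turn to the least loaded drone. Since $\OPT_1\le k\OPT_k$, the makespan is at most $(\rho+5\varepsilon)\OPT_k+L\le(\rho+6\varepsilon)\OPT_k$.

If instead $\OPT_k\le L/\varepsilon$, some optimal solution has at most $N=k(2/\varepsilon+1)$ tours. Apply Statement~\ref{st:core} with $\gamma=\varepsilon/(NL)$, and try all assignments of each listed cover with at most $3N/2$ tours. One assignment keeps $t'_i$ on the drone of $t_i$ and places each additional tour with a different $t_i$ longer than $L-\gamma$. Its makespan is at most $2(\OPT_k+\varepsilon)$, and at most $\OPT_k+\varepsilon$ if $m=2$. This proves b), and also c) for $k<7m/\varepsilon$.

Now let $k\ge7m/\varepsilon$. The rows within distance $R$ of $B$ can be covered by $m/\varepsilon$ tours of length at most $2(1+\varepsilon)R$, by cutting each chord into $1/\varepsilon$ equal parts. If $(1+\varepsilon)\OPT_k\le L$, do this with $R=\max_{p\in\alpha}|p|\le\OPT_k/2$, and give each drone at most one tour.

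Otherwise, let $j=\lfloor(1+\varepsilon)\OPT_k/L\rfloor\ge1$. In an optimal solution, each drone flies at most $j$ tours of length at least $L/(1+\varepsilon)$. All the shorter tours can be replaced by $m/\varepsilon$ feasible tours as above. Hence $N^*\le kj+m/\varepsilon\le8kj/7$. Proposition~\ref{prop:one} gives at most $7N^*/4\le2kj$ tours. Distributed evenly, they have makespan at most $2jL\le2(1+\varepsilon)\OPT_k$.
\end{proof}

\subsection{Normal tours}\label{sec:normal}

The \emph{anchors} of a tour are $B$ and the endpoints of the components of its trace. A \emph{chain} is a walk of slanted edges from an anchor to an anchor along which the \emph{slope} is constant. Here the slope of a directed edge is its horizontal displacement divided by the absolute value of its vertical displacement. A feasible tour is \emph{normal} if:
\begin{itemize}
\item it is a shortest tour containing its trace;
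\item its horizontal edges do not overlap and have no vertices in their interiors;
\item every vertex is an end of a slanted edge, and the slanted edges can be partitioned into chains.
\end{itemize}
The tour with no edges also counts as normal.

\begin{lemma}\label{lem:normal}
Let $S$ be a finite union of closed intervals of rows that is contained in a feasible tour. Some shortest tour containing $S$ is normal, has $S$ in its trace, and has no anchors other than $B$ and endpoints of components of $S$. Moreover, a vertical line meets at most $2m^2+2$ edges of any normal tour.
\end{lemma}

\begin{proof}
Among the shortest tours with $S$ in their trace, choose one with the fewest slanted edges. Subdivide its horizontal edges at all vertices and regard it as a connected Eulerian multigraph.

No horizontal edge has three copies, since two could be deleted. Suppose that a horizontal edge $vv'$ has two copies. If there is a slanted edge $pv$, then replacing it and one copy of $vv'$ by $pv'$ shortens the tour. So doubled horizontal edges touch no slanted edges. By parity they touch only doubled horizontal edges, which contradicts their connection to $B$. Thus horizontal edges do not overlap, and we suppress the vertices that have no slanted edge.

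Let $v\notin S$ be an endpoint of a component of the trace. If that component is a point, skipping $v$ reduces the number of slanted edges without increasing the length. Otherwise, cutting the corner that the tour makes at $v$ shortens it. So every endpoint of the trace lies in $S$, and it must be an endpoint of a component of $S$.

At a vertex that is not an anchor, the number of slanted edges is even. Pair them arbitrarily. This partitions the slanted edges into walks between anchors and closed walks without anchors. Moving an inner vertex of one walk along its component of the trace leaves the multigraph connected and Eulerian. The derivative of the length under this motion must vanish, so the slope is constant along the walk. A closed walk therefore has slope zero. Translate it horizontally until it reaches an anchor, which changes neither the length nor the trace. The tour is now normal.

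For the last claim, let $ab$ and $a'b'$ be rungs that are both flown from one given row to another. Suppose that $a,a'$ lie in one closed half-plane of a vertical line and $b,b'$ in the other. Comparing horizontal extents gives $|a-a'|+|b-b'|<|a-b|+|a'-b'|$. Replacing the two rungs by $aa'$ and $bb'$ would give a shorter tour. Hence the line meets at most $2m(m-1)$ rungs. It also meets at most $2m$ horizontal edges and two legs.
\end{proof}

\subsection{Conflicts between tours}\label{sec:conflict}

Let $\sigma(p)=L-2|p|$ and $w_i=y_{i+1}-y_i$. Rows $i$ and $i+1$ are \emph{linked at $x$} if $\sigma(x,y_i)\ge102mw_i$. The abscissae with this property form an interval centered at $0$, possibly empty. So the $x$-axis splits into at most $2m$ intervals, called \emph{slabs}, in which $x$ does not change sign and the links are constant. A \emph{block} is the part of a maximal sequence of linked rows that lies over a slab. A \emph{box} is the part of a block over a closed subinterval of its slab.

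Suppose that the extreme rows of a block are at distance $W>0$. One of its spacings is at least $W/m$, and $\sigma$ is $2$-Lipschitz. Therefore
\begin{equation}\label{eq:block}
\sigma(p)\ge100W\quad\text{for every point $p$ of the block.}
\end{equation}

\begin{lemma}\label{lem:box}
There is a constant $K\ge2$, depending only on $m$, such that a normal tour has at most $K$ edges whose ends are not in a common block, and at most $K$ edges with exactly one end in any given box.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:normal} bounds the edges that join different slabs or leave a box sideways, and there are two legs. An edge that joins different blocks of one slab passes over an unlinked pair $i,i+1$. It has length at least $w_i$ and contains a point $p$ with $\sigma(p)<102mw_i$. A feasible tour can be at $p$ only after flying a distance within $\sigma(p)/2$ of $L/2$. Hence there are at most $102m+2$ such edges for each $i$.
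\end{proof}

Two normal tours \emph{conflict} if some block has $100$ disjoint boxes, each containing at least $(2m+1)K$ vertices of each tour. By Lemma~\ref{lem:box}, each of these boxes contains both ends of at least $mK$ rungs of each tour.

A \emph{detour} is a subwalk that has both ends on one row and visits another row. If its ends are at distance $d\le L$, then replacing it by a straight edge saves at least
\begin{equation}\label{eq:save}
\sqrt{d^2+4}-d\ \ge\ \frac2{d+1}\ \ge\ \frac1L .
\end{equation}

\begin{lemma}\label{lem:pair}
If $t$ and $t'$ conflict, then their traces are covered by the traces of three tours, each of length at most $L-1/L$.
\end{lemma}

\begin{proof}
For a path $P$ from $p$ to $q$, let $\reg(P)=|p|+\ell(P)-|q|$. This \emph{regret} is nonnegative and additive under concatenation. Cut each tour at its vertex farthest from $B$, and orient both halves away from $B$. The edges of one tour inside a box form at most $K$ oriented subpaths. In each of the $100$ boxes, one of these subpaths has at least $m$ rungs, so it repeats a row and contains a detour.

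By symmetry assume that $x\ge0$ on the block, and number the boxes from left to right. The block has height $W\ge1$. Fix one of its rows, and write $\bar p$ for the vertical projection of $p$ on that row. Let $J_i$ be the interval of the row in box $i$, oriented to the right. Let $[a,b]$ be the convex hull of $J_2,\dots,J_{99}$, and put $s=\sigma(b)$. By \eqref{eq:block}, $s\ge100W$.

The tour $t$ has a vertex $u$ in box $1$ and a vertex $v$ in box $100$. The total regret of its two halves is at most $L-2|v|\le s+2W$, and the same bound holds for $t'$. Also $\Delta(a,b)\le\Delta(\bar u,\bar v)\le L+4W$, so $\reg([a,b])=\Delta(a,b)-2|b|\le s+4W$. These three bounds sum to less than $4s$. Hence some box $i$ with $2\le i\le99$ contains detours $P$ of $t$ and $P'$ of $t'$ with
\[
\reg(P)+\reg(P')+\reg(J_i)\le s/10 .
\]

Let $P$ and $P'$ end at $q$ and $q'$. The third tour flies from $B$ to the start of $P$, follows $P$, goes to $q'$, follows $P'$ backwards, and returns to $B$. Its length is
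\[
\reg(P)+\reg(P')+\Delta(q,q')\le\reg(P)+\reg(P')+\reg(J_i)+2|b|+4W\le L-s/2\le L-1/L.
\]
Finally, straighten $P$ in $t$ and $P'$ in $t'$, and apply \eqref{eq:save}.
\end{proof}

On two rows the third tour is unnecessary.

\begin{lemma}\label{lem:two}
If $m=2$ and $t,t'$ conflict, then their traces are covered by the traces of two feasible tours, one of which has length at most $L-1/L$.
\end{lemma}

\begin{proof}
The tours have four legs in all. So some $20$ consecutive boxes span a vertical strip that contains no end of a leg on a row. Number these boxes $1,\dots,20$ from left to right.

\emph{The shape of the tours.} Two rungs of $t$ cannot cross, since uncrossing them would shorten $t$. We can thus order its rungs so that their ends move weakly to the right on both rows. Let $e_1,\dots,e_r$ be those in the strip. Consecutive rungs bound a quadrilateral with an upper and a lower side, either of which may be a point. Call a side \emph{used} if an odd number of slanted edges end on its row before it. Here we count the earlier rungs and the legs that end to the left of the strip. By parity, a side of positive length is an edge of $t$ exactly when it is used. Both sides change status at every rung.

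Suppose that the two sides have the same status. Then every second quadrilateral is a closed walk in $t$, and the quadrilaterals between them have no used side. Since $t$ is connected, two consecutive closed walks touch, so they have neighboring rungs $uv$ and $u'v$. Replacing these rungs by $uu'$ merges the two walks and shortens $t$, which is impossible.

Hence $t$ contains a walk $e_1,I_1,e_2,I_2,\dots,e_r$, where the used sides $I_j=[a_j,b_j]$ alternate between the rows. The rest of $t$ meets this walk only at ends of $e_1$ and $e_r$, so we may reroute its middle part. The length of the walk is its net horizontal displacement plus the costs of its rungs. A rung with horizontal displacement $d$ costs $\varphi(d)=\sqrt{d^2+w_1^2}-d$, a positive decreasing function of $d$. The same description applies to $t'$, with primes.

Choose two consecutive rungs of $t'$ in box $9$ and two consecutive rungs of $t$ in box $12$. Reflecting the picture and exchanging the names of the tours if necessary, assume that a most expensive one of the four belongs to $t$. Call it $e^*$.

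\emph{Where the rerouting ends.} We find sides $I_j$ and $I'_l$ on different rows such that
\begin{equation}\label{eq:sync}
b_{j-1}\le b'_l\qquad\text{and}\qquad b'_{l-1}\le b_j .
\end{equation}
Start with two sides on different rows whose adjoining rungs lie in box $15$. While the first inequality fails, replace $(j,l)$ by $(j-1,l+1)$. After each such step the second inequality holds. Whenever a step is made, $b_{j-1}$ is not to the right of box $15$ and $b'_l$ is not to its left, so both lie in it. The process therefore stops at sides that come after the four chosen rungs. If only the second inequality fails at the start, proceed symmetrically.

Call the row of $I_j$ upper and the other row lower. Their actual positions play no role.

\emph{The rerouting.} One of the two chosen rungs of $t'$ goes from a lower point $c$ to an upper point $a'$. Let $t'$ fly straight from $c$ to $b'_l$. This removes a detour and saves at least $1/L$.

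Let $I_h$ be the last used lower side of $t$ with $a_h\le c$. Let $t$ leave $I_h$ at $\min\{b_h,c\}$, reach the upper row at $\min\{a_{h+1},a'\}$, and fly straight to $b_j$. The new rung has displacement at least $\min\{a_{h+1}-b_h,\ a'-c\}$. Its cost is thus at most that of $e_{h+1}$ or that of $e^*$. Both of these rungs are removed, so $t$ does not get longer.

The lower points abandoned by $t$ lie in $[c,b_{j-1}]$, and the upper points abandoned by $t'$ lie in $[a',b'_{l-1}]$. By \eqref{eq:sync}, they are covered by the other tour.
\end{proof}

\subsection{Proof of Statement 3}\label{sec:dp}

Fix a cover $t_1,\dots,t_s$ with $s\le N$. Define budgets $L_i=\min\{L,\ell(t_i)+\gamma\}$ for $i\le s$, and $L_i=L$ for $i>s$. Let $g=\gamma/(16L)$. Let $\Gamma$ consist of the abscissae of the endpoints of $\alpha$ and the multiples of $g$ in $[-L,L]$.

\begin{lemma}\label{lem:structure}
There are normal tours $t^*_1,\dots,t^*_{s+e}$ whose traces cover $\alpha$, with $e$ as in Statement~\ref{st:core}, each labeled \emph{loose} or \emph{tight}, such that:
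\begin{itemize}
\item[a)] A loose tour $t^*_i$ has length at most $L_i-\gamma/2$, and its anchors have abscissae in $\Gamma$.
\item[b)] A tight tour has budget $L$. Each of its anchors has abscissa in $\Gamma$ or is an anchor of another tight tour.
\item[c)] No two tight tours conflict.
\end{itemize}
\end{lemma}

\begin{proof}
Initially, the tours longer than $L-\gamma$ are tight and the others are loose. We repeat three steps.

First, take each tour that has just been labeled loose. It has length at most $L_i-\gamma$. Extend each of its runs to multiples of $g$ by flying out and back at both extremes. This costs at most $4g(L+1)\le\gamma/2$. Apply Lemma~\ref{lem:normal} to the new trace. The resulting tour satisfies a) and is never changed again.

Second, let $\alpha'$ be the closure of the part of $\alpha$ outside the loose traces. Its endpoints have abscissae in $\Gamma$. For each tight index $i$, choose a finite union $S_i$ of closed intervals of rows, contained in a feasible tour, so that the $S_i$ cover $\alpha'$. The current traces show that this is possible. Make a choice with the fewest components in total. Then shrink the components to closed subintervals of least total length that still cover $\alpha'$.

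Let $p$ be an endpoint of a component $I$, with abscissa not in $\Gamma$. Then $p$ is either outside $\alpha'$ or interior to it on its row. If $I=\{p\}$, then $I$ is redundant, because the other components are closed. So assume that $p$ is the left end of a proper interval $I$. Since $I$ cannot be shrunk, $p$ is interior to $\alpha'$. Another component covers the points just to the left of $p$, and it ends at $p$, since otherwise $I$ could be shrunk. That component belongs to a different $S_i$.

Replace each tight tour by the tour that Lemma~\ref{lem:normal} gives for $S_i$. Its trace equals $S_i$, because a larger trace with no new endpoints would have fewer components. Thus b) holds.

Third, stop if no two tight tours conflict. Otherwise take a conflicting pair. If $m\ge3$, apply Lemma~\ref{lem:pair} and label all three tours loose. If $m=2$, apply Lemma~\ref{lem:two} and label the shortened tour loose. The new loose tours have length at most $L-1/L\le L-\gamma$, as the first step requires.

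Every repetition reduces the number of tight tours, and every additional tour uses up two of them.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:core}]
Here \emph{bounded} means bounded by a function of $m$ and $N$. To \emph{guess} an object means to try all of polynomially many possibilities. Guess the number of tours in Lemma~\ref{lem:structure} and their labels.

Order the points of the rows by slab from left to right, then by block, then by abscissa, and finally by ordinate. Put $B$ last. On each row this is the order from left to right. It has two further properties.

\begin{itemize}
\item[(i)] Every cut of the order is crossed by at most $K'=K+2m^2+2$ edges of each $t^*_i$. This follows from Lemmas~\ref{lem:normal} and~\ref{lem:box}.
\item[(ii)] List the vertices other than $B$ of the tight tours in this order, repeating a shared vertex once for each of its tours. Then the owner changes a bounded number of times along the list.
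\end{itemize}

To prove (ii), note that the numbers of blocks and of pairs of tours are bounded. Too many changes would therefore give many changes between the same two tours in one block. Each entry takes part in at most two changes, and each abscissa gives at most $mN$ entries. We could then find the $100$ boxes of a conflict.

\medskip
\emph{Step 1: Symbolic vertices.} By (ii) and Lemma~\ref{lem:structure}b), the anchors have a bounded number $q$ of abscissae outside $\Gamma$. We represent them by variables $r=(r_1,\dots,r_q)$, with unknown true values $r^*$. By Lemma~\ref{lem:normal}, a bounded number of chains have an end at one of these abscissae. Call these chains \emph{moving}.

The \emph{height} of a part of a chain is the vertical distance it travels. It belongs to the set
\[
\mathcal Y=\Bigl\{\sum_{j=1}^m z_jy_j:\ z_j\in\mathbb Z,\ |z_j|\le L+2\Bigr\},
\]
which has polynomial size. A chain of height $Y$ from abscissa $\xi$ to abscissa $\xi'$ has slope $\mu=(\xi'-\xi)/Y$. Its vertices have abscissae $\xi+\mu Y'$ with $Y'\in\mathcal Y$. Call an abscissa \emph{fixed} if it has this form with $\xi,\xi'\in\Gamma$ and $0<Y\in\mathcal Y$. This includes all of $\Gamma$.

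Guess $q$. For each moving chain $h$, guess its height and its two end abscissae, each of which is a variable or an element of $\Gamma$. Its initial abscissa $\xi_h(r)$ and its slope $\mu_h(r)$ are then known affine functions. The \emph{moving} abscissae are the $r_j$ and the functions $\xi_h(r)+\mu_h(r)Y'$ for $Y'\in\mathcal Y$.

Consider the hyperplanes of $\mathbb R^q$ on which two of these fixed or moving abscissae agree, or one of them equals an end of a slab. Their arrangement has polynomially many faces. Guess the relatively open face $\Pi$ that contains $r^*$, and identify the abscissae that agree on $\Pi$. Let $V$ be the set of points on the rows with these abscissae, together with $B$. The order of $V$ is the same for all $r\in\Pi$.

An edge on $V$ is \emph{admissible} if both its ends are fixed, or it is horizontal, or its slope is $\pm\mu_h(r)$ throughout $\Pi$ for some $h$. Loose tours may use only the first kind. All the tours $t^*_i$ consist of such edges, evaluated at $r^*$. Let $f(r)$ be the vector of the boundedly many functions
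\[
r_j,\qquad y_j\,\mu_h(r),\qquad y_j\sqrt{1+\mu_h(r)^2}.
\]
On $\Pi$, the length of an admissible edge has the form
\begin{equation}\label{eq:form}
c+z\cdot f(r),
\end{equation}
where $c$ is a known constant and $z$ is a known integer vector with entries $O(L)$.

\medskip
\emph{Step 2: The sweep.} We build a layered graph with one layer for each cut of $V$. A node specifies, for each tour, a multiset of at most $K'$ admissible edges that cross the cut. It also specifies which of these edges are connected through earlier vertices. An arc processes the next vertex $v\ne B$, by removing the edges that end at $v$ and adding edges from $v$ to later vertices. It must satisfy three conditions:
\begin{itemize}
\item Every tour has even degree at $v$.
\item If a tour uses $v$, then the component of $v$ still has an edge across the new cut.
\item If $v\in\alpha$, then $v$ is an end of an edge or lies on a horizontal edge. If the interval from $v$ to the next point of its row lies in $\alpha$, then it lies on a horizontal edge.
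\end{itemize}
The graph has polynomial size. A path through all its layers describes Eulerian multigraphs connected to $B$, and hence tours, that contain $\alpha$ for every $r\in\Pi$. By (i), the tours $t^*_i$ give such a path, which we call $\pi^*$.

\medskip
\emph{Step 3: The lengths.} Charge each edge to the arc that adds it. Round the edge lengths of loose tours up to multiples of $\gamma/(2K'|V|)$. This adds at most $\gamma/2$ to a tour. Discard paths in which a loose tour has rounded length greater than $L$. The \emph{profile} of a path records the rounded length of each loose tour and, for each tight tour, the sum of the vectors $z$ in \eqref{eq:form}. There are polynomially many profiles.

Fix two nodes, a profile, and at most one tight tour. Consider the paths between these nodes that have this profile and add no edges to any other tight tour. By dynamic programming over nodes and profiles, compute one that minimizes the sum of the constants $c$ of the chosen tour. Store all the resulting paths, as well as all single arcs.

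By (ii), $\pi^*$ splits into a bounded number of parts, each of which is a single arc or adds edges to at most one tight tour. Replace every part of the latter kind by the corresponding stored path. The resulting path $\pi$ has the same profile as $\pi^*$, and no tight tour has a larger constant term. Hence its loose tours respect their budgets, and its tight tours have length at most $L$ at $r=r^*$.

The algorithm enumerates all paths through the layers that are concatenations of this bounded number of stored paths. For each of them, it looks for $r\in\Pi$ at which all tours have length at most $L$. With one new variable for each square root in $f$, this is a system of polynomial equations and inequalities of bounded degree in a bounded number of variables. Such a system can be decided, and a solution found, in polynomial time \cite{BPR}. Each solvable system contributes one cover to the list. The cover obtained from $\pi$ respects all the budgets $L_i$, because tight tours have budget $L$.
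\end{proof}

\begin{Rem}\label{rem:bits}
The algorithms can be run on a Turing machine as follows. On a row of ordinate $y$, put $\psi(x)=x+\sqrt{x^2+y^2}$. The greedy step of Section~\ref{sec:split} is $\psi(b_j)=L-y^2/\psi(a_j)$, and $x=(\psi-y^2/\psi)/2$. So the endpoints of the pieces are algebraic numbers of degree at most two and polynomial bit size. The same is true of the ends of the slabs. Each call to Statement~\ref{st:core} involves boundedly many such irrational numbers, so its geometric tests can be made exactly.

Long sums of square roots occur only as sums of lengths. Round the constants $c$ of the tight tours down to multiples of $2^{-\omega}/(K'|V|)$. The system for $\pi$ remains solvable, and every returned tour has length at most $L+2^{-\omega}$. Its coordinates are algebraic numbers of bounded degree. The objective values and the loads of the drones need only be compared approximately. We may assume $2^{-\omega}\le\gamma$, so these changes affect only the terms $O(\varepsilon)$.
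\end{Rem}

\section{Conclusions and future research}\label{sec:conc}

We have determined the approximation threshold of continuous drone inspection on any fixed number $m\ge2$ of parallel lines, assuming $\mathrm P\ne\mathrm{NP}$ and a range that is polynomially bounded in terms of the spacing. For one drone, the problem is polynomial on one line \cite{Bereg}, it is strongly NP-hard with an approximation scheme on two, and it has threshold $3/2$ on three or more. For several drones the threshold is $2$, except for a fixed number of drones on two lines, where it is $1$.

The exponents in our running times grow quickly with $m$ and $1/\varepsilon$, so the algorithms are not intended for direct use. We do not know whether the same ratios can be achieved in time polynomial in $\log L$. The obstacle is that the saving \eqref{eq:save} can then be exponentially small. Lines that are not parallel and plants with several bases are other natural cases to study.

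\end{document}
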